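# Exact Recovery in the Functional Stochastic Block Model: Smoothness Sets the Order of a Rényi Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in the minimax sense, how much functional nodal information improves community detection. The slope functions have Sobolev smoothness $m$ and amplitude $\omega\in[1,\infty]$. The curves have smoothness $r$, and their law is arbitrary apart from tail and margin conditions. The block matrix is a multiple of a fixed positive matrix with distinct rows, and the degree scale satisfies $1\ll d=O(\log n)$. For all sufficiently large Sobolev balls, the minimax number of misclassified nodes is
$$
n\omega^{-1}e^{-dI}+\big(ne^{-dD_t}\big)^{1-t},\qquad t=\frac{2m+2r+1}{2m+2r+3},
$$
up to factors $(\log n)^{O(1)}e^{o(d)}$, whenever this quantity dominates those factors. Here $I$ is the Chernoff–Hellinger divergence, and $D_t$ is the Rényi divergence of order $t$ between degree profiles. For $d=\log n$ and $\omega=n^\kappa$, exact recovery is possible if $I>1-\kappa$ and $D_t>1$, and is impossible uniformly over the class if either inequality is reversed. One polynomial-time algorithm, given only the number of communities, reaches this threshold for every $m$, $r$ and $\kappa$. In contrast, for separable communities, profile likelihood over the correct model can fail whenever $I<1$.

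## 1. Introduction

The limits of community detection in the classical stochastic block model (SBM) are well understood. At logarithmic degree, all labels can be recovered when a Chernoff–Hellinger divergence $I$ exceeds one, and cannot when it is below one (Abbe et al., 2016; Mossel et al., 2016; Abbe and Sandon, 2015). At smaller degree, the same divergence gives the optimal error exponent (Zhang and Zhou, 2016; Gao et al., 2017). These results follow a common principle: labeling the network is as hard as labeling one node when everything else is known.

The principle extends to several models with nodal information; see Saad and Nosratinia (2018), Abbe et al. (2022), Dreveton et al. (2023) and Asadi et al. (2026). There the attributes of each community come from a specified distribution or parametric family. The threshold is obtained from a one-node test that combines edges and attributes.

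Weng and Feng (2022) instead regress the labels on the covariates and leave the covariate distribution unspecified. Shang, Sang, Feng and Jin (2024) introduced the functional SBM (fSBM), in which the covariates are curves and the regression slopes are unknown smooth functions. Their simulations show a clear gain from the curves. Their strong consistency theorem, however, concerns a spectral method that uses only the graph, and requires degree much larger than $(\log n)^\psi$ for some $\psi>2$. The strong consistency results of Weng and Feng require degree much larger than $\log n$. In both regimes the graph alone already identifies every label. Closest in spirit to our question are Duranthon and Zdeborová (2023). Using the cavity method, they predict exact recovery at bounded degree when the labels are produced by a binary perceptron with independent Gaussian features.

We ask how much sparser the network can be when curves are available and their relation to the labels must be learned. Our contributions are threefold.

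First, we find the minimax clustering error of the fSBM over Sobolev classes with a margin condition, for any fixed number of communities and degrees $1\ll d=O(\log n)$. It is a sum of two terms. One is the price of randomness in the labels given the curves. The other is the price of not knowing the slopes, which the one-node principle misses. This second term involves a Rényi divergence whose order is determined by smoothness. For slopes of fixed amplitude, the minimax exact recovery threshold stays at $I=1$. For polynomially growing amplitude it is strictly lower.

Second, we construct an estimator that attains this error without knowing the smoothness, the amplitude or the network parameters. A version based on linear programming runs in polynomial time and succeeds throughout the interior of the exact recovery region.

Third, we show that for separable communities the profile likelihood over the correct class does not improve on the threshold $I=1$ in the worst case.

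Several ingredients are borrowed. Spectral initialization followed by local refinement is due to Abbe and Sandon (2015) and Gao et al. (2017), among others. Estimating class probabilities from cost-sensitive classifiers goes back to Langford and Zadrozny (2005), and cost weighting for noisy labels appears in Natarajan et al. (2013). Random projection of large-margin classifiers is from Arriaga and Vempala (2006). Our lower bound embeds a sparse selection problem of the kind studied by Hajek et al. (2017) and Butucea et al. (2018).

Section 2 gives the model and Section 3 the relevant divergences. Section 4 describes the estimators, Section 5 states the results, and Section 6 concludes. The supplementary material contains all proofs.

## 2. Functional Stochastic Block Model

Fix $K\ge1$. Let $(X_i,Z_i)$, $1\le i\le n$, be i.i.d., with $X_i\in L^2[0,1]$ and $Z_i\in\{0,\dots,K\}$. We write $(X,Z)$ for a generic pair and $\mathbf Z=(Z_1,\dots,Z_n)$. The labels follow
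$$
\mathbb P(Z=a\mid X)=\frac{e^{\omega f_a(X)}}{\sum_{c=0}^K e^{\omega f_c(X)}},\qquad f_a(x)=\alpha_a+\langle x,\beta_a\rangle_{L^2}. \tag{2.1}
$$
Given all curves and labels, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $B_{Z_iZ_j}$, and $A_{ii}=0$. We observe $A$ and $X_1,\dots,X_n$.

This is the model of Shang et al. (2024), with the amplitude $\omega=\omega_n\in[1,\infty]$ of the coefficients written separately. Their normalization is recovered by subtracting $f_0$ from every score. The value $\omega=\infty$ means $Z=\arg\max_a f_a(X)$, and we then call the communities *separable*. Large amplitudes are natural for curves, which can allow nearly perfect classification (Delaigle and Hall, 2012).

Let $\Delta(x)$ be the gap between the largest and second largest of $f_0(x),\dots,f_K(x)$. The clustering error is
$$
\operatorname{err}(\widehat{\mathbf Z})=\min_\sigma\#\{i:\sigma(\widehat Z_i)\ne Z_i\},
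$$
where $\sigma$ ranges over permutations of the labels.

## 3. Divergences Between Communities

Write $B=(d/n)S$, and let $\pi$ be the vector of limiting community proportions. For $a\ne b$ and $u\in[0,1]$, define
$$
h_{ba}(u)=\sum_{c=0}^K\pi_c\big\{uS_{bc}+(1-u)S_{ac}-S_{bc}^uS_{ac}^{1-u}\big\}.
$$
Under Assumption 1 below, $h_{ba}$ is strictly concave, vanishes at $0$ and $1$, and satisfies $h_{ba}(u)=h_{ab}(1-u)$. Put
$$
I=\min_{a\ne b}\max_{0\le u\le1}h_{ba}(u),\qquad D_u=\min_{a\ne b}\frac{h_{ba}(u)}{1-u},\qquad D_1=\lim_{u\uparrow1}D_u,
$$
with minima over ordered pairs.

The quantity $I$ is the Chernoff–Hellinger divergence. The ratio $h_{ba}(u)/(1-u)$ is the Rényi divergence of order $u$ between the product Poisson laws with means $(\pi_cS_{bc})_c$ and $(\pi_cS_{ac})_c$. Thus $D_1$ is the smallest Kullback–Leibler divergence between these laws. Strict concavity gives
$$
I<D_u<D_1\qquad(1/2\le u<1). \tag{3.1}
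$$

## 4. Estimation Algorithms

The estimator uses the graph to label some nodes with high confidence. From these it learns how unlikely each label is for a given curve, and it then combines the two sources.

Split the nodes into $J=\lceil\log n\rceil$ folds of nearly equal size. Each fold in turn is the *target*, the next fold in cyclic order is the *training set* $U$, and the remaining nodes form the *reference set* $R$. Write $A(Q,Q')=\sum_{i\in Q,j\in Q'}A_{ij}$. If any step is undefined, the output is arbitrary.

**Step 1: network scores.** In the graph on $R$, with average degree $\bar d$, delete all edges at nodes of degree above $\bar d^{3/2}$. Take the best rank-$(K+1)$ approximation of the resulting matrix. Cluster its rows into $\widehat R_0,\dots,\widehat R_K$ by constant-factor approximate $k$-means; for instance, use the best $K+1$ rows as centers. Using the original matrix $A$, set
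$$
\widehat\mu_{bc}=\frac{A(\widehat R_b,\widehat R_c)}{|\widehat R_b|},\qquad \ell_{ib}=\sum_c\big\{A(\{i\},\widehat R_c)\log\widehat\mu_{bc}-\widehat\mu_{bc}\big\}\quad(i\notin R).
$$

**Step 2: confident labels.** Compute
$$
\widehat k=\min_{a\ne b}\sum_c\Big\{\widehat\mu_{bc}\log\frac{\widehat\mu_{bc}}{\widehat\mu_{ac}}-\widehat\mu_{bc}+\widehat\mu_{ac}\Big\},\qquad \eta=\exp\big(-\widehat k+2\widehat k^{2/3}\big).
$$
Set $Y_i=b$ if $\ell_{ib}-\ell_{ia}\ge\widehat k-\widehat k^{2/3}$ for all $a\ne b$. If there is no such $b$, set $Y_i=*$.

**Step 3: cost-sensitive classification.** Let $x_1,x_2,\dots$ be the coefficients of a curve $x$ in the orthonormal Legendre basis. For each $p\in\{1,2,4,\dots\}$ with $p\le n$, draw a $p\times(n^2-p)$ matrix $\Gamma_p$ of independent random signs, and define
$$
\Phi_p(x)=\big(1,x_1,\dots,x_p,\ \Gamma_p(x_{p+1},\dots,x_{n^2})^\top\big)\in\mathbb R^{2p+1}.
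$$
Let $\mathcal G_p$ consist of the intersections of $K$ sets $\{x:\xi(x)\le0\}$ with $\xi$ linear in $\Phi_p(x)$. Let
$$
\mathcal W=\{2^{-k}:k\ge3,\ 2^{-k}\ge\max(\eta,1/n)\},\qquad w_0=\min\mathcal W.
$$
For each label $b$ and each $w\in\mathcal W$, choose $\widehat G_{b,w}$ by minimizing
$$
\frac1{|U|}\sum_{i\in U}\big(w-\mathbf 1\{Y_i=b\}\big)\mathbf 1\{X_i\in G\}+\frac{p(\log n)^3}{n} \tag{4.1}
$$
over $p$ and $G\in\mathcal G_p$.

**Step 4: combination.** Define
$$
\widehat W_b(x)=\begin{cases}1/n,&x\notin\widehat G_{b,w_0},\\ \min\big(\{w\in\mathcal W:x\notin\widehat G_{b,w}\}\cup\{1\}\big),&\text{otherwise.}\end{cases}
$$
Give each target node a label
$$
\widehat Z_i\in\arg\max_b\big\{\ell_{ib}+\log\widehat W_b(X_i)\big\}. \tag{4.2}
$$
Finally, rename the labels of each fold by the permutation that best matches its reference clustering with that of the first fold on their common nodes. Call the result $\widehat{\mathbf Z}$.

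**A polynomial-time version.** For each $p$ and $a\ne b$, let $\widehat\xi_{ab}$ solve the linear program
$$
\min_{\xi\text{ linear in }\Phi_p}\ \sum_{i\in U:\,Y_i=a}(1-\xi(X_i))_+\quad\text{subject to }\xi(X_i)\le0\ \text{ for all } i\in U \text{ with } Y_i=b. \tag{4.3}
$$
Put $G^{\rm LP}_{b,p}=\bigcap_{a\ne b}\{\widehat\xi_{ab}\le0\}$, and minimize (4.1) over these $O(\log n)$ sets only. The resulting estimator $\widehat{\mathbf Z}^{\rm LP}$ is computable in polynomial time from $A$ and the Legendre coefficients. The only model parameter used by either estimator is $K$.

## 5. Asymptotic Analysis

Fix integers $m\ge1$ and $r\ge0$ and a constant $L\ge1$. Let $H^k$ denote the Sobolev space of order $k$ on $[0,1]$, with $H^0=L^2$.

**Assumption 1.** The probability vector $\pi$ and the symmetric matrix $S$ are fixed and have positive entries. The rows of $S$ are distinct. Moreover, $d=d_n\to\infty$ and $d=O(\log n)$.

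**Assumption 2.** The law of $(X,Z)$ satisfies (2.1) and:

- (a) $|\alpha_a|+\|\beta_a\|_{H^m}\le L$ for all $a$;
- (b) $\mathbb E\exp(\|X\|_{H^r}/L)\le2$;
- (c) $\mathbb P(\Delta(X)\le y)\le L(y+1/\omega)$ for all $y\ge0$;
- (d) $|\mathbb P(Z=a)-\pi_a|\le1/\log n$ for all $a$.

Let $\mathcal P_n=\mathcal P_n(m,r,L,\omega)$ be the class of these laws.

**Remark 5.1.** Condition (c) is a margin condition in the sense of Mammen and Tsybakov (1999). It holds for some $L$ whenever the differences $f_a(X)-f_b(X)$ have bounded densities. No further condition is placed on the covariance operator of $X$.

Define
$$
\zeta=m+r+\tfrac12,\qquad t=\frac{\zeta}{\zeta+1},\qquad \Lambda=e^{d^{2/3}}\log n,
$$
and
$$
E_n=\frac n\omega e^{-dI}+\big(ne^{-dD_t}\big)^{1-t}. \tag{5.1}
$$
Note that $t\ge3/5$ and $\Lambda=n^{o(1)}$. Constants $c,C$ may depend on $K,\pi,S,m,r,L$ and the bound on $d/\log n$, but not on $\omega$ or on the law in $\mathcal P_n$. Throughout, $n$ is sufficiently large.

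The first two lemmas concern one fold, under Assumptions 1 and 2. Let $\mathcal F_R$ be generated by the labels and edges within $R$ and by the matrices $\Gamma_p$.

**Lemma 1.** Given $\mathcal F_R$, the triples $(X_i,Z_i,\ell_i)$, $i\notin R$, are i.i.d., and $\ell_i$ is independent of $X_i$ given $Z_i$. On an event in $\mathcal F_R$ of probability $1-O(1/n)$, the following hold after renaming the clusters.

1. Step 1 misclassifies at most $Cn/\sqrt d$ reference nodes.
2. For $a\ne b$ and $u\in[0,1]$,
$$
\mathbb E\big[e^{u(\ell_{ib}-\ell_{ia})}\mid\mathcal F_R,Z_i=a\big]\le e^{-dh_{ba}(u)+C\sqrt d}.
$$
3. We have $\eta=e^{-dD_1+O(d^{2/3})}$, and for $a\ne b$,
$$
\mathbb P(Y_i=b\mid\mathcal F_R,Z_i=b)\ge\tfrac34,\qquad \mathbb P(Y_i=b\mid\mathcal F_R,Z_i=a)\le\eta/8.
$$

For a set $G$ of curves, define the cost
$$
\mathcal C_{b,w}(G)=\mathbb P(Z=b,X\notin G)+w\,\mathbb P(Z\ne b,X\in G).
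$$

**Lemma 2.** With probability $1-O(1/n)$, for all $b$ and all $w\in\mathcal W$,
$$
\mathcal C_{b,w}(\widehat G_{b,w})\le C(\log n)^3\varepsilon(w),\qquad \varepsilon(w)=\frac w\omega+w^{1-t}n^{-t}.
$$
The same holds for the linear programming version, outside the additional event that some $i\in U$ has $Y_i\notin\{Z_i,*\}$.

The next two theorems are the main results.

**Theorem 5.2 (Upper bound).** Under Assumption 1, there is $C$ such that, for every sequence $\omega_n\in[1,\infty]$,
$$
\sup_{\mathcal P_n}\mathbb P\big(\operatorname{err}(\widehat{\mathbf Z})>\Lambda^CE_n\big)\to0.
$$
If $\liminf dD_1/\log n>1$, the same holds for $\widehat{\mathbf Z}^{\rm LP}$.

**Theorem 5.3 (Lower bound).** There is $L_0=L_0(K,\pi,m,r)$ with the following property. Under Assumption 1, if $L\ge L_0$ and $\Lambda^{-10}E_n\to\infty$, then
$$
\inf_{\widetilde{\mathbf Z}}\sup_{\mathcal P_n}\mathbb P\big(\operatorname{err}(\widetilde{\mathbf Z})\ge\Lambda^{-10}E_n\big)\to1.
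$$
The infimum is over all estimators, including those that know $B,\pi,m,r,L$ and $\omega$.

**Corollary 5.4 (Exact recovery).** Let Assumption 1 hold with $d=\log n$, and let $\omega=n^\kappa$ with $\kappa\in[0,\infty]$.

1. If $I>1-\kappa$ and $D_t>1$, then $\inf_{\mathcal P_n}\mathbb P(\operatorname{err}(\widehat{\mathbf Z}^{\rm LP})=0)\to1$.
2. If $L\ge L_0$ and either $I<1-\kappa$ or $D_t<1$, then $\inf_{\mathcal P_n}\mathbb P(\operatorname{err}(\widetilde{\mathbf Z})=0)\to0$ for every estimator.

Indeed, here $E_n=n^{1-\kappa-I}+n^{(1-t)(1-D_t)}$, and $D_t>1$ implies $D_1>1$.

The following heuristic explains the order $t$. About $s=n\gamma$ nodes can have score gap of order $\gamma$. A smooth change of slope can switch the labels of a typical subset of $v\approx\gamma^{-1/\zeta}$ of them. Locating this subset from the graph incurs about $\min_u s^{1-u}v^ue^{-dh_{ba}(u)}$ errors. The factor $s^{1-u}v^u$ is free of $\gamma$ precisely when $u=t$, which identifies the saddle point of the game between $\gamma$ and $u$.

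**Example 5.5.** Take two equal communities with $S_{00}=S_{11}=x$ and $S_{01}=y$, and let $\kappa\ge1$. The classical threshold $(\sqrt x-\sqrt y)^2=2$ is replaced by
$$
x+y-x^ty^{1-t}-x^{1-t}y^t=2(1-t).
$$
For the ratio $x/y=4$ used in the simulations of Shang et al. (2024), this gives:

| | Graph only | $m+r=1$ | $m+r=2$ | $m+r\to\infty$ |
|---|---|---|---|---|
| Threshold | $I=1$ | $D_{3/5}=1$ | $D_{5/7}=1$ | $D_1=1$ |
| Critical mean degree$/\log n$ | 5 | 2.08 | 1.74 | 1.20 |

As $x/y\to\infty$, the critical mean degree divided by $\log n$ tends to $1-t$. Exact recovery is therefore possible in networks with polynomially many isolated nodes.

**Remark 5.6.** Bounded covariates of fixed dimension, and their coefficient vectors, can be identified with polynomials. Conditions (a) and (b) then hold for every $m$, with $L$ depending on $m$. Our estimator does not depend on $m$, and $D_t\uparrow D_1$. Hence, under (c) and (d), the conditions $I>1-\kappa$ and $D_1>1$ suffice for exact recovery with such covariates in the model of Weng and Feng (2022).

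We finally consider likelihood maximization when $\omega=\infty$. Suppose that $B$ and the law of $X$ are known. Let $\mathcal Z$ be the set of labelings of $X_1,\dots,X_n$ produced by scores that, together with this law, satisfy Assumption 2. The profile likelihood estimator maximizes $P(A\mid\mathbf z)$ over $\mathbf z\in\mathcal Z$.

**Proposition 5.7.** Let Assumption 1 hold with $d=\log n$, and let $\omega=\infty$, $L\ge L_0$ and $I<1$. There are laws in $\mathcal P_n$ under which, with probability tending to one, some $\mathbf z\in\mathcal Z$ differs from $\mathbf Z$ at exactly one node and has $P(A\mid\mathbf z)>P(A\mid\mathbf Z)$.

Thus, in the region $I<1<D_t$, the true labeling need not maximize the likelihood, although $\widehat{\mathbf Z}^{\rm LP}$ recovers it.

## 6. Conclusions

Under Assumptions 1 and 2, we have determined the minimax value of functional nodal information for community detection. When the curves nearly determine the labels, the obstacle to exact recovery is learning the slopes, and smoothness selects the Rényi divergence that measures it.

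The least favorable laws depend on $n$, and a particular covariate law may be easier than the worst case. We have also left open whether the error (5.1) can always be attained in polynomial time when $dD_1<\log n$.

---

# Supplementary Material

## S.1. Proof of Lemma 1

The independence statements hold because $\ell_i$ depends only on $\mathcal F_R$ and the edges from $i$ to $R$.

**Part 1.** With probability $1-O(1/n)$, community $c$ has $n\pi_c+O(n/\log n)$ members in $R$ for every $c$. Condition on such labels, and let $M=(B_{Z_iZ_j})_{i,j\in R}$. Bernstein's inequality and a union bound over at most $4^n$ pairs give, with probability at least $1-e^{-n}$,
$$
|A(Q,Q')-M(Q,Q')|\le C\big(\sqrt{d|Q||Q'|}+n\big)\quad\text{for all }Q,Q'\subseteq R. \tag{A1}
$$
In particular, $\bar d\asymp d$. The set $Q$ of nodes with degree above $\bar d^{3/2}$ satisfies $|Q|\bar d^{3/2}\le A(Q,R)\le C(d|Q|+n)$. Hence $|Q|\le Cnd^{-3/2}$.

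We use Theorem 1.1 of Le et al. (2017). Consider a graph on $N$ nodes with independent edges, and let $d_*$ be $N$ times the largest edge probability. With probability at least $1-1/N$, deleting the edges at any set of at most $10N/d_*$ nodes gives a matrix $A'$ with $\|A'-\mathbb EA\|\le C(\sqrt{d_*}+\sqrt{d'})$. Here $d'$ is the maximum degree of $A'$.

For our trimmed matrix, this yields $\|A'-M\|\le Cd^{3/4}$. Since $M$ has rank at most $K+1$, the best rank-$(K+1)$ approximation $\widehat A$ satisfies $\|\widehat A-M\|_F^2\le Cd^{3/2}$. Replace each row of $\widehat A$ by its cluster center to obtain $\widehat M$. The matrix $M$ is feasible for the $k$-means problem, so also $\|\widehat M-M\|_F^2\le Cd^{3/2}$.

The minimum distance between distinct rows of $M$ is at least $cd/\sqrt n$. Therefore all but $Cn/\sqrt d$ rows of $\widehat M$ are closer than half this minimum to the corresponding row of $M$. Among these nodes, different communities have different centers, and every community is represented. There are only $K+1$ centers, so these nodes are correctly clustered.

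**Part 2.** Given $\mathcal F_R$ and $Z_i=a$, the counts $A(\{i\},\widehat R_c)$ are independent sums of independent Bernoulli variables. Call their means $\mu_{ac}$. Part 1, (A1) and $d=O(\log n)$ show that both $\mu_{ac}$ and $\widehat\mu_{ac}$ equal $d\pi_cS_{ac}+O(\sqrt d)$. Using $1+y\le e^y$, the logarithm of the required expectation is at most
$$
\sum_c\Big[\mu_{ac}\big\{(\widehat\mu_{bc}/\widehat\mu_{ac})^u-1\big\}-u(\widehat\mu_{bc}-\widehat\mu_{ac})\Big]=-dh_{ba}(u)+O(\sqrt d).
$$

**Part 3.** The same estimates give $\widehat k=dD_1+O(\sqrt d)$, and hence the formula for $\eta$. Given $Z_i=b$, the difference $\ell_{ib}-\ell_{ia}$ has mean at least $\widehat k-C\sqrt d$ and variance $O(d)$. By Chebyshev's inequality, $Y_i=b$ with probability $1-O(d^{-1/3})$. Given $Z_i=a\ne b$, part 2 with $u=1$ bounds the probability of $Y_i=b$ by
$$
\exp(-\widehat k+\widehat k^{2/3}+C\sqrt d)\le\eta/8.\qquad\blacksquare
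$$

## S.2. Proof of Lemma 2

**Approximation.** For a large constant $C_1$, put
$$
\gamma_p=C_1\big\{(\log n)^2p^{-\zeta}+(\log n)/\omega\big\}.
$$
The projection $\Pi_p$ on the first $p$ Legendre polynomials satisfies $\|g-\Pi_pg\|_{L^2}\le C_kp^{-k}\|g\|_{H^k}$ (Canuto and Quarteroni, 1982). By Assumption 2(b), $\|X\|_{H^r}\le5L\log n$ except with probability $2n^{-5}$. Fix such a curve $x$.

Let $x'$ and $\beta_a'$ collect the coefficients with indices $p+1,\dots,n^2$. Then $|x'||\beta_a'|\le Cp^{-m-r}\log n$. The quantity $p^{-1}(\Gamma_px')\cdot(\Gamma_p\beta_a')$ is an average of $p$ independent variables with mean $x'\cdot\beta_a'$ and subexponential norm at most $C|x'||\beta_a'|$. By Bernstein's inequality, its error is at most $C|x'||\beta_a'|(\log n)/\sqrt p$, except with probability $n^{-5}$. The coefficients beyond $n^2$ contribute at most $Cn^{-2(m+r)}\log n\le Cp^{-\zeta}\log n$ to $f_a(x)$.

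Consequently, there are functions $g_a$, linear in $\Phi_p$, such that $\max_a|g_a(X)-f_a(X)|\le\gamma_p$ except with probability $Cn^{-5}$ over $(X,\Gamma_p)$. Also, (2.1) gives
$$
\mathbb P\big(f_Z(X)<\max_cf_c(X)-\gamma_p\big)\le Ke^{-\omega\gamma_p}\le n^{-3}.
$$
Call $(x,z)$ *regular* if $\max_a|g_a(x)-f_a(x)|\le\gamma_p$ and $f_z(x)\ge\max_cf_c(x)-\gamma_p$. By Markov's inequality, with probability $1-O(1/n)$ the sign matrices are such that, for every $p$, a new pair is regular with probability at least $1-2n^{-3}$. We condition on $\mathcal F_R$ and assume this event and that of Lemma 1.

Define $\xi_{ab}=(g_a-g_b-3\gamma_p)/\gamma_p$. For a regular pair $(x,z)$,
$$
\xi_{ab}(x)\le0\ \text{ if }z=b,\qquad (1-\xi_{ab}(x))_+\le7\cdot\mathbf 1\{\Delta(x)\le6\gamma_p\}\ \text{ if }z=a. \tag{A2}
$$
To see this, note that regularity gives $g_z\ge g_c-3\gamma_p$ for all $c$. This proves the first claim and shows $\xi_{ab}\ge-6$ when $z=a$. If moreover $\Delta(x)>6\gamma_p$, then $a$ has the largest score, and $g_a-g_b>4\gamma_p$.

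Assumption 2(c) gives $\mathbb P(\Delta(X)\le6\gamma_p)\le7L\gamma_p$. Thus $G^*_{b,p}=\bigcap_{a\ne b}\{\xi_{ab}\le0\}\in\mathcal G_p$ satisfies
$$
\mathcal C_{b,w}(G^*_{b,p})\le7Lw\gamma_p+4n^{-3}. \tag{A3}
$$

**Uniform deviations.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. Let a class of events have shatter coefficient $\mathsf S$ on $2N$ points, and let $P_N$ be the empirical measure of $N$ independent draws from $P$. With probability at least $1-\delta$, every event in the class satisfies
$$
\tfrac12P-\delta'\le P_N\le2P+\delta',\qquad \delta'=C\log(8\mathsf S/\delta)/N.
$$
Apply this to the $N=|U|\asymp n/\log n$ training triples $(X_i,Y_i,Z_i)$. Use the events $\{X\in G\}$ and $\{X\notin G\}$, $G\in\mathcal G_p$, intersected with any condition on $(Y,Z)$, together with $\{\Delta(X)\le6\gamma_p\}$. Sauer's lemma gives $\mathsf S\le C(2N+1)^{K(2p+1)}$. Hence, with probability $1-O(1/n)$, all these events satisfy, for all $p$,
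$$
\tfrac12P-\delta_p\le P_N\le2P+\delta_p,\qquad \delta_p=Cp(\log n)^2/n. \tag{A4}
$$

**An oracle inequality.** Up to a term independent of $G$, the average in (4.1) equals
$$
\widehat{\mathcal C}(G)=P_N\big[(\mathbf 1\{Y=b\}-w)\mathbf 1\{Z=b,X\notin G\}\big]+P_N\big[(w-\mathbf 1\{Y=b\})\mathbf 1\{Z\ne b,X\in G\}\big].
$$
Write $m_1=P(Z=b,X\notin G)$ and $m_2=P(Z\ne b,X\in G)$. Since $Y$ and $X$ are independent given $Z$, and $w\ge\eta$, Lemma 1 gives
$$
P(Y=Z=b,X\notin G)\ge\tfrac34m_1,\qquad P(Y=b\ne Z,X\in G)\le\tfrac18wm_2.
$$
By (A4),
$$
\widehat{\mathcal C}(G)\ge(\tfrac38-2w)m_1+(\tfrac12-\tfrac14)wm_2-4\delta_p.
$$
Using $w\le1/8$, and (A4) once more for the upper bound, we obtain
$$
\tfrac18\mathcal C_{b,w}(G)-4\delta_p\le\widehat{\mathcal C}(G)\le2\mathcal C_{b,w}(G)+2\delta_p\qquad(G\in\mathcal G_p).
$$
The penalty in (4.1) exceeds $4\delta_p$. Therefore a minimizer over any collection of pairs $(p,G)$ with $G\in\mathcal G_p$, even a data-dependent collection, satisfies
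$$
\mathcal C_{b,w}(\widehat G_{b,w})\le16\big\{\mathcal C_{b,w}(G)+p(\log n)^3/n\big\} \tag{A5}
$$
for every pair in the collection.

Choose a dyadic $p$ within a factor two of $(nw)^{1-t}\in[1,n]$. Because $\zeta(1-t)=t$, both $wp^{-\zeta}$ and $p/n$ are of order $w^{1-t}n^{-t}$. Now (A3) and (A5) prove the first assertion.

**The linear programs.** With probability $1-O(1/n)$, all training pairs are regular for all $p$. Suppose also that $Y_i\in\{Z_i,*\}$ for all $i\in U$. By (A2) and (A4), $\xi_{ab}$ is feasible for (4.3), with objective at most $CN(\gamma_p+\delta_p)$.

Each node with $Y_i=a$ and $X_i\in G^{\rm LP}_{b,p}$ contributes at least one to the optimal objective. Hence
$$
P_N(Y=Z=a,X\in G^{\rm LP}_{b,p})\le C(\gamma_p+\delta_p),\qquad P_N(Y=Z=b,X\notin G^{\rm LP}_{b,p})=0.
$$
By (A4) and $P(Y=Z\mid X,Z)\ge3/4$, it follows that $\mathcal C_{b,w}(G^{\rm LP}_{b,p})\le C(w\gamma_p+\delta_p)$. Use this bound in place of (A3). $\blacksquare$

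## S.3. Proof of Theorem 5.2

Fix a fold. Condition on $\mathcal F_R$ and the training data, and assume the conclusions of Lemmas 1 and 2. The triple $(X,Z,\ell)$ of a target node is a new independent draw. In this section, $\lesssim$ hides a bounded power of $\Lambda$. Put
$$
e_1=\omega^{-1}e^{-dI},\qquad e_2=n^{-t}e^{-d(1-t)D_t},
$$
so that $E_n=n(e_1+e_2)$.

Fix $a\ne b$. By (4.2), Markov's inequality and Lemma 1,
$$
\mathbb P(\widehat Z=b\mid X,Z=a)\lesssim\Big(\frac{\widehat W_b(X)}{\widehat W_a(X)}\Big)^ue^{-dh_{ba}(u)}\quad\text{for every }u\in[0,1]. \tag{A6}
$$
Let $u_0$ maximize $h_{ba}$. Then $h_{ba}(u_0)\ge I$. Both $h_{ba}(t)$ and $h_{ba}(1-t)=h_{ab}(t)$ are at least $(1-t)D_t$. We split $\mathbb P(Z=a,\widehat Z=b)$ into $O(\log n)$ contributions of four kinds.

*Case 1: $\widehat W_a=w\in\mathcal W\setminus\{w_0\}$.* Here $X\notin\widehat G_{a,w}$, which together with $Z=a$ has probability $\lesssim\varepsilon(w)$. The ratio in (A6) is at most $1/w$. Use $u=u_0$ for the first summand of $\varepsilon(w)$ and $u=1-t$ for the second. The contribution is
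$$
\lesssim\frac w\omega w^{-u_0}e^{-dI}+w^{1-t}n^{-t}w^{-(1-t)}e^{-d(1-t)D_t}\le e_1+e_2.
$$

*Case 2: $\widehat W_a=1/n$.* Together with $Z=a$, this has probability $\lesssim\varepsilon(w_0)$. If $\eta\le1/n$, then $w_0\le2/n$, and the calculation of Case 1 applies with $w=1/n$. Otherwise $w_0\le2\eta$, and Lemma 1 and (3.1) give
$$
\varepsilon(w_0)\lesssim\omega^{-1}e^{-dD_1}+n^{-t}e^{-d(1-t)D_1}\le e_1+e_2.
$$

*Case 3: $\widehat W_a=1$ and $\widehat W_b=w\in(\mathcal W\setminus\{w_0\})\cup\{1\}$.* Here $X\in\widehat G_{b,w'}$ for $w'=\min(w/2,1/8)\in\mathcal W$. Together with $Z=a$, this has probability $\lesssim\varepsilon(w')/w'\lesssim\omega^{-1}+(nw)^{-t}$. Using $u=u_0$ and $u=t$, the contribution is
$$
\lesssim\omega^{-1}w^{u_0}e^{-dI}+(nw)^{-t}w^te^{-d(1-t)D_t}\le e_1+e_2.
$$

*Case 4: $\widehat W_a=1$ and $\widehat W_b=1/n$.* Inequality (A6) with $u=t$ gives a contribution $\lesssim e_2$.

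Thus each target node is misclassified with conditional probability $\lesssim E_n/n$. The events of Lemmas 1 and 2 hold in all folds with probability $1-O(J/n)$. On these events, every reference clustering has $o(n)$ errors, so the final renaming aligns the folds correctly. Summing over nodes and applying Markov's inequality, with one more factor of $\Lambda$, proves the first claim.

For $\widehat{\mathbf Z}^{\rm LP}$, each node is a training node once. By Lemma 1, the probability that any training node has $Y_i\notin\{Z_i,*\}$ is at most $ne^{-dD_1+Cd^{2/3}}+o(1)$. This tends to zero under the stated condition, and the same proof applies. $\blacksquare$

## S.4. Proof of Theorem 5.3

We first bound the error in locating a random subset of nodes. The next lemma allows any joint law of the curves and labels, so it applies to mixtures.

**Lemma 3.** Let Assumption 1 hold, fix $a\ne b$, and let $0<q\le1/2$ and $s\le n/(\log n)^3$. Let $\mathcal H$ be a $\sigma$-field containing the curves, such that $A$ follows the SBM given $(\mathcal H,\mathbf Z)$. Suppose that, on an event in $\mathcal H$ of probability tending to one:

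- $\mathcal H$ determines a set $T$ with $cs\le|T|\le2s$, and all labels outside $T$;
- the vector of label counts outside $T$ is $n\pi+O(n/\log n)$;
- given $\mathcal H$, the labels in $T$ are independent, equal to $b$ with probability $q$ and to $a$ otherwise.

Put $\nu=s\min_{0\le u\le1}q^ue^{-dh_{ba}(u)}$. If $\nu/\Lambda\to\infty$, then every estimator has $\operatorname{err}\ge\nu/\Lambda$ with probability tending to one.

*Proof.* Generate each edge within $T$ in two stages. First mark the pair with probability $\max B$, independently of the labels. Then keep a marked pair with probability $B_{Z_iZ_j}/\max B$. Reveal the marks and the labels of their endpoints.

Since $|T|\max B\to0$, the set $T'$ of nodes of $T$ with no mark has size at least $|T|/2$ with probability tending to one. Reveal also all edges not incident to $T'$. Given this information, the pairs $(Z_i,(A_{ij})_{j\notin T})$, $i\in T'$, are i.i.d.

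Let $P_a$ and $P_b$ be the two laws of the row $(A_{ij})_{j\notin T}$. They are products of Bernoulli laws. Expanding each factor gives, uniformly in $u\in[0,1]$,
$$
\log\sum P_b^uP_a^{1-u}=-dh_{ba}(u)+O(1). \tag{A7}
$$
Under the tilted law $P_u\propto P_b^uP_a^{1-u}$, the edges are independent with means $O(d/n)$. Hence $\mathcal L=\log(P_b/P_a)$ has variance $O(d)$ under $P_u$.

Let $u_*$ minimize $F(u)=\log\sum(qP_b)^uP_a^{1-u}$ on $[0,1]$, and put $\varrho(y)=\max\{u_*y,-(1-u_*)y\}$. Then
$$
\sum\min(qP_b,P_a)=e^{F(u_*)}\,\mathbb E_{u_*}e^{-\varrho(\mathcal L+\log q)}.
$$
The mean of $\mathcal L+\log q$ under $P_{u_*}$ is $F'(u_*)$. The optimality conditions give $\varrho(F'(u_*))=0$, including when $u_*\in\{0,1\}$. As $\varrho$ is 1-Lipschitz, Jensen's inequality bounds the last expectation below by $e^{-C\sqrt d}$. The Bayes error for one node therefore satisfies
$$
\bar e=\sum\min\big(qP_b,(1-q)P_a\big)\ge(\nu/s)e^{-C\sqrt d}.
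$$

Given the revealed information and $A$, the labels in $T'$ remain independent. Any guess errs at each node with at least the smaller of its two posterior probabilities. Its number of errors thus stochastically dominates a $\mathrm{Binomial}(|T'|,\bar e)$ variable. That variable has mean at least $2\nu/\Lambda$, so it exceeds $\nu/\Lambda$ with probability tending to one.

To account for permutations, rename the estimator's labels to agree best with the known labels outside $T$, and apply the preceding bound to the renamed estimator. If $\operatorname{err}<\nu/\Lambda=o(n)$, this renaming is the one that attains $\operatorname{err}$. $\blacksquare$

Write $E_n=E^{(1)}+E^{(2)}$ for the two terms in (5.1). By passing to subsequences, we may treat separately the cases $E^{(2)}\le(\log n)^5E^{(1)}$ and $E^{(2)}>(\log n)^5E^{(1)}$.

**Anchors.** Choose smooth orthonormal functions $\chi_0,\dots,\chi_K$ supported in $(1/2,1)$. Start from the scores
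$$
f_c(x)=\omega^{-1}\log\pi_c+\langle x,\chi_c\rangle.
$$
At the curve $\chi_c$, the label law is the mixture of $\pi$ and the point mass at $c$, with weight
$$
\lambda_c=\frac{\pi_c(e^\omega-1)}{1+\pi_c(e^\omega-1)}
$$
on the point mass. For $\omega=\infty$, set $\lambda_c=1$. Giving $\chi_c$ mass proportional to $\pi_c/\lambda_c$ therefore produces the label law $\pi$ exactly.

In both constructions below, all mass not otherwise assigned goes to these anchors in these proportions. The anchors have $\Delta\ge1-C/\omega$. They thus contribute at most $y+C/\omega$ to $\mathbb P(\Delta(X)\le y)$.

**Case 1: $E^{(2)}\le(\log n)^5E^{(1)}$.** Here $\omega<\infty$. Take a pair $a,b$ attaining $I$, ordered so that $\pi_b\le\pi_a$. Put mass $s/n$ on the zero curve, where $s=n/(\omega(\log n)^3)$. The label law there is $\pi$, and Assumption 2 holds once $L_0$ is large enough.

Let $T$ consist of the nodes with the zero curve and a label in $\{a,b\}$. Reveal $T$ and all other labels. Lemma 3 applies with $q=\pi_b/(\pi_a+\pi_b)$ and
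$$
\nu\ge sqe^{-dI}\ge cE_n/(\log n)^8.
$$
Hence $\nu/\Lambda\ge\Lambda^{-10}E_n$, as required.

**Case 2: $E^{(2)}>(\log n)^5E^{(1)}$.** Take an ordered pair attaining $D_t$, and write $h=h_{ba}$. By minimality, $h(t)\le h(1-t)$. Since $t>1/2$, strict concavity gives $h'(t)<0$. Concavity and $h(1)=0$ also give $-h'(t)\le h(t)/(1-t)=D_t$. Set
$$
q=e^{dh'(t)},\qquad \gamma=\frac{(nq)^{-t}}{(\log n)^3},\qquad s=\lfloor n\gamma\rfloor,\qquad v=qs,\qquad p=\lceil v(\log n)^2\rceil.
$$
Then $q\to0$ and $(nq)^{1-t}\ge E^{(2)}\ge E_n/2$. It follows that $\gamma\le(\log n)^{-3}$ and $v\sim(nq)^{1-t}/(\log n)^3\to\infty$.

The convex function $u\log q-dh(u)$ is minimized at $u=t$. Therefore
$$
n\gamma\min_uq^ue^{-dh(u)}=E^{(2)}/(\log n)^3. \tag{A8}
$$
The left side is at most $n\gamma e^{-dI}$. In the present case this forces $\omega\gamma\ge(\log n)^2$.

*The curves and slopes.* Fix a smooth function $\varphi$ supported in $(0,1)$ with unit $L^2$ norm. For $\theta\in\mathbb R^p$, put
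$$
\varphi_\theta(y)=\sqrt{2p}\sum_{j=1}^p\theta_j\varphi(2py-j+1).
$$
These functions are supported in $(0,1/2)$. They satisfy $\langle\varphi_\theta,\varphi_{\theta'}\rangle=\theta\cdot\theta'$ and $\|\varphi_\theta\|_{H^k}\le C_kp^k|\theta|$.

Draw $\theta^1,\dots,\theta^s$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. Independently, let $V$ contain each index in $\{1,\dots,s\}$ with probability $q$, independently across indices. Put mass $1/n$ on each of the curves
$$
x^k=\chi_a+(1-\gamma)\chi_b+p^{-r}\varphi_{\theta^k},\qquad1\le k\le s,
$$
and replace the slope of community $b$ by
$$
\beta_b=\chi_b+2\gamma p^r\sum_{k\in V}\varphi_{\theta^k}. \tag{A9}
$$
The scores of the anchors are unchanged.

With probability tending to one,
$$
|V|\le2v,\qquad \max_{k\le s}\Big|\sum_{j\in V\setminus\{k\}}\theta^j\cdot\theta^k\Big|\le\frac14. \tag{A10}
$$
Indeed, given $V$ with $|V|\le2v$ and given $\theta^k$, the inner sum consists of at most $2vp$ independent signs divided by $p$. By Hoeffding's inequality, its absolute value exceeds $1/4$ with probability at most $2e^{-p/(64v)}\le2e^{-(\log n)^2/64}$.

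*Membership in $\mathcal P_n$.* Assume (A10). Then $|\sum_{k\in V}\theta^k|^2\le3v$, and so
$$
\|\beta_b-\chi_b\|_{H^m}\le C\gamma p^{m+r}\sqrt v\le C\gamma v^\zeta(\log n)^{2\zeta}\to0.
$$
The limit uses $v\le(nq)^{1-t}/(\log n)^3$ and $\zeta(1-t)=t$. Also $\|x^k\|_{H^r}\le C$. This gives Assumptions 2(a) and 2(b).

At $x^k$, the scores $f_a$ and $f_b$ are $1+o(1)$, and all others are $o(1)$. Moreover,
$$
f_b(x^k)-f_a(x^k)=\gamma\Big(2\cdot\mathbf 1\{k\in V\}-1+2\sum_{j\in V\setminus\{k\}}\theta^j\cdot\theta^k\Big)+O(1/\omega).
$$
Thus $\Delta(x^k)\ge\gamma/3$. The largest score belongs to $b$ if $k\in V$, and to $a$ otherwise. The curves $x^k$ have total mass at most $\gamma\le1/\log n$, which gives Assumptions 2(c) and 2(d). The law therefore belongs to $\mathcal P_n$ when $L\ge L_0$, for a constant $L_0$ depending only on $K,\pi,m,r$.

*Reduction to Lemma 3.* Conditioning the random parameters on (A10) defines a prior on $\mathcal P_n$. Compare it with the ideal experiment in which we do not condition, and each node assigned to $x^k$ has label $b$ if $k\in V$ and label $a$ otherwise. The joint laws of the data and labels differ in total variation by at most $o(1)+nKe^{-\omega\gamma/3}=o(1)$.

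In the ideal experiment, reveal the vectors $\theta^k$ and the index or anchor assigned to every node. Let $T$ be the set of nodes that are the only occupant of their index $k$, and reveal all labels outside $T$. The labels in $T$ are then independent and equal to $b$ with probability $q$.

We have $\mathbb E|T|=s(1-1/n)^{n-1}\ge s/e$. The single-occupancy indicators of two indices have covariance $O(1/n)$, so $\operatorname{Var}|T|=O(s)$. Hence $s/4\le|T|\le s$ with probability tending to one. The required label counts also hold with probability tending to one, because anchor nodes have independent labels with law $\pi$ and the other curves have total mass at most $(\log n)^{-3}$.

Lemma 3 now applies, and (A8) gives $\nu\ge E_n/(4(\log n)^3)$. Again $\nu/\Lambda\ge\Lambda^{-10}E_n$. The supremum over $\mathcal P_n$ is at least the average under the prior, which completes the proof. $\blacksquare$

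## S.5. Proof of Proposition 5.7

Take a pair $a,b$ attaining $I$. Use the curves $x^k$ and slopes (A9), now with
$$
p=\lceil(\log n)^2\rceil,\qquad \gamma=(\log n)^{-2\zeta-3},\qquad s=\lfloor n\gamma\rfloor.
$$
By Hoeffding's inequality and a union bound, we can fix vectors with $|\theta^j\cdot\theta^k|\le1/4$ for all $j\ne k$. Since $\gamma p^{m+r}\to0$, the verification in Section S.4 shows that $V=\emptyset$ and every singleton $V$ give members of $\mathcal P_n$. They all have the same law of $X$.

Generate the data with $V=\emptyset$, and define $T$ and $T'$ as before. With probability tending to one, $|T'|\ge s/8=n^{1-o(1)}$ and (A7) holds. For $i\in T'$, changing $Z_i$ from $a$ to $b$ gives a labeling in $\mathcal Z$. The log-likelihood changes by $\mathcal L_i+o(1)$, where $\mathcal L_i=\log(P_b/P_a)$ is evaluated at the row $(A_{ij})_{j\notin T}$. The remainder comes from the absent edges within $T$ and is $O(|T|d/n)$.

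The $\mathcal L_i$ are conditionally independent. Let $u_0$ maximize $h=h_{ba}$, and fix $u\in(u_0,1)$. By (A7) and convexity, $\mathcal L$ has mean $-dh'(u)+o(d)$ under $P_u$, where $h'(u)<0$. Its variance is $O(d)$. A change of measure therefore gives
$$
P_a(\mathcal L>1)\ge\exp\{-dh(u)+u\,dh'(u)-o(d)\}.
$$
Letting $u\downarrow u_0$ yields $P_a(\mathcal L>1)\ge n^{-I-o(1)}$. Since $I<1$, some $i\in T'$ has $\mathcal L_i>1$ with probability tending to one. $\blacksquare$
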